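# Randomized Local Updates Attain the Optimal Round Complexity in Decentralized Nonconvex Optimization with Bounded Hessian Trace

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to logarithmic factors, how much communication a large local-update budget can save when every node holds a convex loss of bounded Hessian trace plus a smooth nonconvex term. No similarity between nodes and no Lipschitz continuity of Hessians is assumed. Let $L$ and $\tau$ bound the norm and trace of the loss Hessians, let $\ell$ be the smoothness constant of the nonconvex terms, and let $D$ be the network diameter. For an initial gap $\Delta$ and a squared stationarity tolerance $\delta$, we show that deterministic methods need $\widetilde\Theta(D\sqrt{L\ell}\,\Delta/\delta)$ rounds however large their budget is, even when $\tau=L$. We then propose a Shrinking Gaussian Smoothing (SGS) method, which spends its budget on randomly perturbed gradients and sends a constant number of vectors per message. With a polynomial budget it needs $\widetilde O(D\tau^{1/3}\ell^{2/3}\Delta/\delta)$ rounds. Finally, we prove that the smaller of these two bounds is optimal among all randomized methods with polynomial budgets, even if messages have unlimited size.

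## 1. Introduction

In decentralized optimization, the $n$ nodes of a connected graph cooperate to solve
$$\min_{x\in\mathbb R^p}\ F(x):=\frac1n\sum_{i=1}^n f_i(x),\tag{1.1}$$
where only node $i$ can evaluate the possibly nonconvex function $f_i$. Communication is often much more expensive than computation. Many methods therefore give each node a budget of $K$ gradient evaluations between two communication rounds.

Wu and Wang [1] prove that gradient tracking with $K$ fixed, unscaled local steps requires a stepsize of order $1/K$ in the worst case. Their adaptive quasi-Newton method, AdaDQN, removes this restriction. Its guarantee does not deteriorate as $K$ grows, but it does not improve either. This leaves open whether the budget can reduce the number of rounds, and how it should be spent.

Under smoothness alone, the known round lower bounds are matched without local updates [2, 3, 4]. For strongly convex problems, local steps can reach the accelerated rate [5], and their effect with exact gradients is studied further in [6]. Other gains rely on similarity of the local Hessians [7, 8].

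The test problems of [1] have a different kind of structure: each is a convex loss plus a smooth nonconvex regularizer. For an averaged logistic loss with features of norm at most one, both the norm and the *trace* of the Hessian are at most $1/4$, however the data are distributed. We study all problems with such a decomposition. Write $\kappa=L/\ell$. Accelerated proximal methods [9] solve them in $\widetilde O(\kappa^{1/2}\ell\Delta/\delta)$ global gradient evaluations. Table 1 compares this rate with our results.

**Table 1.** Rounds in units of $D\ell\Delta/\delta$ when $\tau=O(L)$, without logarithmic factors.

| Algorithm | Budget | Rounds |
|---|---|---|
| Gradient descent on a spanning tree | $1$ | $O(\kappa)$ |
| Accelerated method [9] on a spanning tree | $1$ | $O(\kappa^{1/2})$ |
| Every deterministic method (Theorem 3.4) | any | $\Omega(\kappa^{1/2})$ |
| SGS (Theorem 4.4) | $K$ | $O(\kappa^{1/3}+\kappa^{1/2}K^{-1/4})$ |
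| Every randomized method (Theorem 5.1) | polynomial | $\Omega(\kappa^{1/3})$ |

The contributions are the following.

1. We prove that deterministic local updates cannot improve on the accelerated rate, even when $\tau=L$. The result covers AdaDQN, every deterministic local solver with a finite budget, and every method that stays in the span of its gradients.
2. We propose SGS, which replaces the square root by a cube root. Whenever its round bound is the better one, it uses $\widetilde O(nL\Delta/\delta)$ gradient evaluations in total, like gradient descent.
3. We prove a matching lower bound for all randomized methods on every connected graph. We also show that randomization without a large budget cannot attain the cube root.

The cube root is known for quadratics of bounded trace, with extensions that require Lipschitz Hessians [10]. Trace bounds have been used to shorten messages [11], and a related exponent governs matrix games [12]. Randomized smoothing is used for nonsmooth problems in [13, 14].

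The closest algorithms are the parallel methods of [15, 16]. They obtain the same dependence on the smoothing radius as SGS, but they process the individual sampled gradients in an inner solver. A direct network implementation would have to transmit these gradients or spend further rounds. SGS needs only their average.

Section 2 states the model. Section 3 proves the deterministic barrier. Section 4 develops and analyzes SGS, Section 5 proves its optimality, and Section 6 concludes.

### 1.1. Notation

The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|X\|_q=(\mathbb E\|X\|^q)^{1/q}$. We write $s_+=\max\{s,0\}$. The vector $\xi$ is standard Gaussian in $\mathbb R^p$. The letters $c,C$ denote positive absolute constants that may change from line to line. Tildes hide logarithmic factors, which never involve $p$.

## 2. Problem setting

**Assumption 1.** Each $f_i$ equals $g_i+r_i$. The function $g_i$ is convex and $C^2$, with $\|\nabla^2g_i\|\le L_i$ and $\operatorname{tr}\nabla^2g_i\le\tau_i$ everywhere. The gradient of $r_i$ is $\ell_i$-Lipschitz. The averages of $L_i,\tau_i,\ell_i$ are at most $L,\tau,\ell$, where $0<\ell\le L\le\tau$.

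**Assumption 2.** $F(0)-\inf F\le\Delta$.

**Assumption 3.** The graph is undirected and connected, with diameter $D\ge1$.

We may take $L_i\le\tau_i$. Let $g$ and $r$ be the averages of the $g_i$ and the $r_i$. Throughout, $0<\delta\le\ell\Delta$.

**Definition 1** (Algorithm with budget $K$). In each round, node $i$ makes at most $K$ adaptive calls to an oracle that returns the values and gradients of $g_i$ and $r_i$ at any chosen point. It then sends arbitrary messages to its neighbors. Nodes know the graph and the parameters, and they may share randomness. Arithmetic is free. The algorithm *solves* (1.1) if, in every dimension and on every admissible instance, a designated node outputs $x$ with $\|\nabla F(x)\|^2\le\delta$ with probability at least $1/2$.

## 3. A barrier for deterministic methods with multiple local updates

As in [2, 17], we split a chain of coordinates between two nodes. The usual quadratic chain has a Hessian trace that exceeds its norm by a factor proportional to its length. We avoid this factor by penalizing only the largest partial sum of each node's links.

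### 3.1. A smoothed maximum of partial sums

Let $\theta$ be the convex function with $\theta''(s)=(1-|s|)_+$ and $\theta=0$ on $(-\infty,-1]$. Then $0\le\theta'\le1$, $\theta(s)\ge s_+$, and $\theta(s)-\theta(-s)=s$. Define
$$\operatorname{smax}_\beta(a,b)=a+\beta\,\theta\big((b-a)/\beta\big).$$
Put $S_0=0$. For $v=(v',v_c,v'')\in\mathbb R^{2^k-1}$, where $v_c$ is the middle entry, put
$$S_k(v)=\operatorname{smax}_{2^k}\Big(S_{k-1}(v'),\ \mathbf 1^{\mathsf T}v'+v_c+S_{k-1}(v'')-(k+1)2^{k-1}\Big).\tag{3.1}$$

**Lemma 3.1.** *The function $S_k$ is convex and $C^2$, and the following hold.*

1. *$0\le\partial_jS_k\le1$ and $\operatorname{tr}\nabla^2S_k\le k$.*
2. *$S_k(v)\ge\max\{0,\mathbf 1^{\mathsf T}v-k2^k\}$.*
3. *On $\{v:v_j\le0\text{ for all }j>t\}$, the function $S_k$ depends only on $v_1,\dots,v_t$. It vanishes there if $t=0$.*

*Proof.* We use induction on $k$. Call the two arguments in (3.1) $a$ and $b$. The entries of $\nabla a$ and $\nabla b$ lie in $[0,1]$, and $\nabla S_k=(1-\theta')\nabla a+\theta'\nabla b$. Moreover,
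$$\nabla^2S_k=(1-\theta')\nabla^2a+\theta'\nabla^2b+2^{-k}\theta''\,(\nabla b-\nabla a)(\nabla b-\nabla a)^{\mathsf T}.$$
This matrix is positive semidefinite and has trace at most $(k-1)+1$. Item 2 follows from $S_k\ge\max\{a,b\}$.

For item 3, suppose first that $t\ge2^{k-1}$. The later entries then occur only in $S_{k-1}(v'')$, and induction applies. Otherwise $v_c\le0$ and $S_{k-1}(v'')=0$. Item 2 applied to $v'$ gives $b\le a-2^k$, so $S_k(v)=S_{k-1}(v')$, and induction applies again. ∎

### 3.2. The hard instance

Fix integers $k,M\ge1$ and set
$$T=2^k-1,\qquad\lambda=40+2k+2\log M,\qquad\Gamma=2^k\lambda,\qquad\rho=\frac1{4\Gamma\sqrt T}.$$
The variable $z\in\mathbb R^d$, with $d=M(2T+1)$, consists of $M$ blocks $(z_{m,0},\dots,z_{m,2T})$. Call $t_m=z_{m,0}$ the *input* and $o_m=z_{m,2T}$ the *output* of block $m$.

Set $w_{m,0}=t_m$, $w_{m,2T}=o_m$, and $w_{m,j}=\sqrt T z_{m,j}$ for the other $j$. The *links* are
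$$v_{m,j}=\Gamma(w_{m,j-1}-w_{m,j})-1,\qquad 1\le j\le2T.$$
For $a\in\{0,1\}$, let $v^a(z)\in(\mathbb R^T)^M$ list the links with $j\equiv a\pmod 2$ in increasing order. Define
$$\Psi(v_1,\dots,v_M)=\log\Big(\frac1M\sum_{m=1}^M e^{2^{-k}S_k(v_m)}\Big),\qquad G_a(z)=\Psi(v^a(z)).$$

The nonconvex part uses two fixed smooth functions. The first, $\alpha$, is nondecreasing, equals $0$ on $(-\infty,1]$, and equals $1$ on $[2,\infty)$. The second, $\varphi\ge0$, satisfies $0\le\varphi'\le40$, with $\varphi'=40$ on $[-20,20]$ and $\varphi'=0$ outside $[-21,21]$.

Write $\bar\varphi=\sup\varphi$ and $\alpha_m=\alpha(o_m)$, with the conventions $\alpha_0=1$ and $\alpha_{M+1}=0$. Put
$$Q(z)=-\sum_{m=1}^M\Big\{\alpha_{m-1}\big[(1-\alpha_m)\varphi(t_m)+\alpha_m\bar\varphi\big]+(\alpha_m+\alpha_{m+1})\varphi(o_m)\Big\}.$$
Thus $Q$ pushes the input of a block once the preceding output is large, and stops when the block's own output is large. Finally, let
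$$\mathcal B=\{z:\ |z_{m,j}|\le\rho\text{ for }j<2T\text{ and }o_m\ge-\rho,\text{ for all }m\},$$
$$H=\tfrac12\operatorname{dist}(\cdot,\mathcal B)^2+Q,\qquad W=G_0+G_1+H.$$

Order the coordinates lexicographically. At *level* $e=2T(m-1)+j$, where $1\le j\le2T$, the coordinates up to and including $z_{m,j}$ are *visible* and the others are *hidden*. At level $0$ all coordinates are hidden.

**Lemma 3.2.** *The following hold.*

1. *The function $\Psi$ is convex, its partial derivatives are nonnegative with sum at most one, and $\operatorname{tr}\nabla^2\Psi\le(k+1)2^{-k}$. Each $G_a$ is convex and nonnegative, vanishes on $\mathcal B$, and has $\operatorname{tr}\nabla^2G_a\le4\lambda^3T^2$.*
2. *$G_0+G_1\ge\lambda(t_m-o_m-1)$ for every $m$.*
3. *$\nabla H$ is $C$-Lipschitz, $W(0)-\inf W\le CM$, and $\langle\nabla W(z),z\rangle\ge-CM$.*
4. *Let $e\equiv a\pmod2$. On the region where all coordinates hidden at level $e$ lie in $(-\rho,\rho)$, the function $G_a$ does not depend on them. If $a=1$, neither does $H$.*

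*Proof.* The function $h=2^{-k}S_k$ has $\|\nabla h\|^2\le2^{-k}$ and $\operatorname{tr}\nabla^2h\le k2^{-k}$. The Hessian of $\Psi$ is positive semidefinite and is bounded by a convex combination of the blockwise matrices $\nabla^2h+\nabla h\nabla h^{\mathsf T}$. Its gradient is a convex combination of the blockwise gradients. This gives the claims about $\Psi$.

Links of equal parity involve disjoint coordinates. Hence the Jacobian of $v^a$ has squared norm at most $2T\Gamma^2$, which gives the trace bound for $G_a$. All links are negative on $\mathcal B$, so $G_a=0$ there.

The links of block $m$ sum to $\Gamma(t_m-o_m)-2T$. By Lemma 3.1,
$$G_0+G_1\ge\lambda(t_m-o_m)-2-2k-2\log M,$$
which proves item 2.

Each summand of $Q$ is bounded, has bounded first and second derivatives, and involves four variables. Each variable occurs in at most three summands. A partial derivative of $Q$ vanishes when its own variable lies outside $[-21,21]$. Since $W-Q$ is convex with minimum value $0$ at the origin, item 3 follows.

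In item 4, the links of parity $a$ that involve a hidden coordinate involve only hidden coordinates. They are therefore negative, and they form a suffix in each block. Lemma 3.1 applies. If $e$ is odd and lies in block $m$, then $t_m$ is visible and $\alpha_{m'}=0$ for all $m'\ge m$. Hence $Q$ ignores the hidden coordinates, and so does the distance to $\mathcal B$. ∎

The next lemma shows that the chain has no approximate stationary point before its end.

**Lemma 3.3.** *If $o_M<2$, then $\|\nabla W(z)\|>1$.*

*Proof.* Suppose that $\|\nabla W(z)\|\le1$. Every contribution to $\partial W/\partial o_m$ is nonpositive, so
$$|\partial W/\partial o_m|\ge(\alpha_m+\alpha_{m+1})\varphi'(o_m)+(-\rho-o_m)_+.\tag{3.2}$$
In particular, $o_m\ge-2$ for all $m$. If $o_m<2$ and $m<M$, then (3.2) gives $\alpha_{m+1}<1$, and so $o_{m+1}<2$.

Let $m_*$ be the first index with $o_m<2$. Then (3.2) yields $40^2\sum_{m\ge m_*}\alpha_m^2\le1$. We have $\partial Q/\partial t_m=-s_m\varphi'(t_m)$, where $s_m=\alpha_{m-1}(1-\alpha_m)$ satisfies
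$$s_{m_*}\ge\frac{39}{40},\qquad 40^2\sum_{m\ne m_*}s_m^2\le1.\tag{3.3}$$

Let $X=\operatorname{dist}(z,\mathcal B)$ and $G=G_0+G_1$. Form $z^\sharp$ by projecting $z$ onto $\mathcal B$ and then setting $w_{m_*,j}=4$ for all $j$. Then
$$G(z^\sharp)=0,\qquad\tfrac12\operatorname{dist}(z^\sharp,\mathcal B)^2\le24,\qquad\|z-z^\sharp\|\le X+10.$$
We bound the contributions to $\langle\nabla W(z),z-z^\sharp\rangle$ from below.

- The convex function $W-Q$ contributes at least $G(z)+X^2/2-24$.
- The output derivatives of $Q$ contribute a nonnegative amount, because $o_m\le o_m^\sharp$ for every $m$.
- The inputs with $m\ne m_*$ contribute at least $-X$, by (3.3).
- For $t=t_{m_*}$, Lemma 3.2 gives $t\le3+G(z)/40$. This input contributes $s_{m_*}\varphi'(t)(4-t)\ge s_{m_*}\varphi'(t)-G(z)$.

The total is at most $X+10$. Therefore
$$s_{m_*}\varphi'(t)+X^2/2-2X\le34.$$
If $|t|\le20$, the left side is at least $39-2=37$. If $|t|>20$, then $X\ge19$ and the left side exceeds $100$. Both cases are impossible. ∎

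### 3.3. Round complexity analysis

**Theorem 3.4.** *Let $\Lambda_0=\log(3L\Delta/\delta)$. On every graph satisfying Assumption 3 and for every finite $K$, a deterministic algorithm that solves (1.1) needs at least*
$$\frac D2\Big\lfloor c\,\Lambda_0^{-3/2}\sqrt{L/\ell}\Big\rfloor\Big\lfloor\frac{c\,\ell\Delta}{\delta}\Big\rfloor$$
*rounds. This holds even when $\tau=L$.*

*Proof.* Choose nodes $i_0,i_1$ at distance $D$. For $U\in\mathbb R^{p\times d}$ with orthonormal columns, set
$$g_{i_a}(x)=nG_a(U^{\mathsf T}x)\quad(a=0,1),\qquad r_{i_1}(x)=nH(U^{\mathsf T}x).$$
All other local functions are zero, so $F(x)=W(U^{\mathsf T}x)$. Suppose the algorithm uses at most $(2TM-1)D$ rounds, and divide them into epochs of $D$ rounds.

**A simulated execution.** To *answer at level $e$* means to replace the columns of $U$ hidden at level $e$ by zero. In epoch $e\ge1$, answer the node $i_a$ with $a\equiv e\pmod2$ at level $e$. Answer the other distinguished node at level $e-1$.

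An answer given to one of these nodes cannot influence a query made by the other in the same epoch. Consequently, every query answered at level $e$ is determined by the columns visible at level $e$. The output is determined by the columns visible at level $2TM-1$, and we count it as a query of that level.

**Choice of $U$.** Take $p$ larger than $d$ plus the number of queries. Choose the columns level by level, orthogonal to the earlier columns and to all queries of lower levels. Every query then has all its hidden coordinates equal to zero.

By Lemma 3.2, the simulated answers are the true answers, so the simulated execution is the true one. The output has $o_M=0$, and Lemma 3.3 gives $\|\nabla F\|>1$ there.

**Scaling.** Let $C_0\ge1$ be an absolute bound on the Lipschitz constant of $\nabla r$. Replace every local function $f$ by
$$x\mapsto\frac{9C_0\delta}{\ell}\,f\Big(\frac{\ell x}{3C_0\sqrt\delta}\Big).\tag{3.4}$$
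This multiplies gradients by $3\sqrt\delta$ and curvature bounds by $\ell/C_0$. Assumptions 1 and 2 hold with $\tau=L$ if $M\le c\ell\Delta/\delta$ and $\lambda^3T^2\le c\kappa$.

We may assume that both floors in the statement are positive. Let $M$ be the second floor, and let $T=2^k-1$ be as large as possible without exceeding the first. Then $\lambda\le C\Lambda_0$, so both conditions hold. Since $T$ is at least half the first floor, the bound follows. ∎

**Remark 3.5.** The proof also covers randomized methods whose queries and output stay in the span of the gradients available to them, because their hidden coordinates vanish automatically.

If two sets of at least $n/4$ nodes are at distance $D'$, the two functions can be spread over those sets. The bound then holds with $D'$ in place of $D$ and with the same constants $L_i,\tau_i,\ell_i$ at every node.

## 4. A new method with randomized local updates

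Theorem 3.4 and Remark 3.5 show that a faster method must use randomness and must query outside the span of its gradients.

### 4.1. Algorithm development

Fix a breadth-first spanning tree. Its root can broadcast a vector or collect an average in at most $D$ rounds. The outer loop is a standard proximal linearization of $r$.

**Algorithm 1** (SGS). Set $x^0=0$. For $t=0,1,\dots,\lceil144\ell\Delta/\delta\rceil+1$:

1. Collect $\nabla g(x^t)$, $r(x^t)$ and $\nabla r(x^t)$. If $\|\nabla F(x^t)\|^2\le\delta$, broadcast $x^t$ and stop.
2. Define $\Phi^t(x)=g(x)+r(x^t)+\langle\nabla r(x^t),x-x^t\rangle+\ell\|x-x^t\|^2$.
3. Set $x=x^t$ and $h=\Delta$. While $h>\delta/(144L)$, replace $x$ by $\mathrm{Halve}(\Phi^t,x,h)$ and $h$ by $h/2$.
4. Set $x^{t+1}=x$.

The subroutine treats $\Phi=g+\psi$, where $\psi$ is a quadratic with Hessian $\mu I$ known to the root. In Algorithm 1, $\mu=2\ell$. The subroutine has an integer parameter $N\ge\max\{2,(16\tau/\mu)^{1/3}\}$ and a parameter $\Lambda\ge C_2\log N$. Set
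$$\sigma^2=\frac h{\mu N^3},\qquad s=\frac\sigma{\sqrt\Lambda},\qquad b=\frac h{32N},\qquad\nu=\frac{N\sigma}\Lambda,$$
$$B=\Big\lceil\frac{C_1\Lambda^3\tau L}{\mu^2N^4}\Big\rceil,\qquad J=\lceil C_1N\Lambda^2\rceil.$$
Here $C_1$ and then $C_2$ are chosen as sufficiently large absolute constants.

**Algorithm 2** ($\mathrm{Halve}(\Phi,x_0,h)$). Set $x=x_0$, $P=I$ and $Z=\mathbb R^p$. Repeat the following $J$ times, then return $x$.

1. The root computes the mean $z$ of $\mathcal N(x_0,\nu^2I)$ conditioned on $Z$, and sets $y=x+(z-x)/N$. It broadcasts $x$, $y$ and the latest update of $P$.
2. Each node draws fresh standard Gaussian vectors $\xi_{i1},\dots,\xi_{iB}$ and evaluates, at $x$ and $y$, the function
$$\widehat g_i(\cdot)=\frac1{2B}\sum_{j=1}^B\big[g_i(\cdot+\sigma P\xi_{ij})+g_i(\cdot-\sigma P\xi_{ij})\big].$$
3. With $\widehat\Phi=\psi+\frac1n\sum_i\widehat g_i$, the root collects $\widehat d=\widehat\Phi(y)-\widehat\Phi(x)$ and $e=\nabla\widehat\Phi(y)$.
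4. **Descent step.** If $\widehat d-s\|Pe\|\le-2b$, let $u=Pe/\|Pe\|$, or $u=0$ if $Pe=0$. Set $x\leftarrow y-su$ and $P\leftarrow P-uu^{\mathsf T}$.
5. **Cutting step.** Otherwise set $Z\leftarrow Z\cap\{w:\langle e,w-z\rangle\le0\}$.

**Shrinking the noise.** The matrix $P$ is always an orthogonal projector. A descent step moves along $u$ and removes the noise in that direction. Removing the noise lowers the smoothed objective enough to pay for the curvature along the step.

**Cutting planes.** A failed descent test shows that $Pe$ is small compared with the depth of the cut. All cuts are thus close to one low-dimensional subspace, which makes the center-of-gravity method converge quickly. The mean in Step 1 is an integral over the span of at most $J$ cut normals and requires no oracle calls. Sampling methods for such integrals are discussed in [18].

### 4.2. Convergence analysis for SGS

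Write $g_P(x)=\mathbb E\,g(x+\sigma P\xi)$ and $\Phi_P=g_P+\psi$. The derivative of $\mathbb E\,g(x+\sqrt tP\xi)$ in $t$ is $\frac12\mathbb E\operatorname{tr}(P\nabla^2g)\in[0,\tau/2]$. Hence
$$\Phi\le\Phi_P\le\Phi+\tau\sigma^2/2\le\Phi+h/32.\tag{4.1}$$

We first show that the curvature term in a descent step is exponentially small.

**Lemma 4.1.** *Let $u$ be a unit vector in the range of $P$, let $P'=P-uu^{\mathsf T}$, and let $0<s\le\sigma$. Then*
$$g_{P'}(y-su)\le g_P(y)-s\langle\nabla g_P(y),u\rangle+8L\sigma^2\exp\big(-\sigma^2/(4s^2)\big).$$

*Proof.* Let $\phi(t)=g_{P'}(y+tu)$ and $\zeta\sim\mathcal N(0,1)$. Gaussian integration by parts gives
$$g_P(y)-s\langle\nabla g_P(y),u\rangle=\mathbb E\big[(1-s\zeta/\sigma)\,\phi(\sigma\zeta)\big].$$
For an affine function in place of $\phi$, the right side is its value at $-s$. Subtract from $\phi$ its tangent at $-s$. The remainder lies between $0$ and $L(t+s)^2/2$. The weight $1-s\zeta/\sigma$ is negative only when $\zeta>\sigma/s\ge1$. The right side is therefore at least
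$$\phi(-s)-2L\sigma^2\,\mathbb E\big[\zeta^3\mathbf 1_{\{\zeta>\sigma/s\}}\big].$$
By Cauchy–Schwarz, the last expectation is at most $\sqrt{15}\exp(-\sigma^2/(4s^2))$. ∎

Next we bound the sampling errors.

**Lemma 4.2.** *For fixed $x$ and $P$, each of the inequalities*
$$|\widehat\Phi(x)-\Phi_P(x)|\le b/4,\qquad\sigma\|\nabla\widehat\Phi(x)-\nabla\Phi_P(x)\|\le b/4$$
*fails with probability at most $\exp(-\Lambda)$.*

*Proof.* Put
$$Y(\xi)=g_i(x+\sigma P\xi)-g_i(x)-\sigma\langle\nabla g_i(x),P\xi\rangle\ge0.$$
Convexity and smoothness give
$$\|\nabla g_i(x+\sigma P\xi)-\nabla g_i(x)\|^2\le2L_iY(\xi).$$
Hence $\sqrt Y$ is $\sigma\sqrt{L_i/2}$-Lipschitz. Also $\mathbb EY\le\tau_i\sigma^2/2$.

Write $\sqrt Y=m+X$ with $m=\mathbb E\sqrt Y$, so that $Y-m^2=2mX+X^2$. Lemma A.3(1) and $L_i\le\tau_i$ give, for $q\ge2$,
$$\|Y-\mathbb EY\|_q+\sigma\|\nabla g_i(x+\sigma P\xi)-\nabla g_i(x)\|_q\le Cq\sigma^2\sqrt{\tau_iL_i}.$$

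The linear terms cancel within each pair $\pm\xi_{ij}$. Apply Lemma A.3(2) to the $B$ pairs, then Minkowski's and the Cauchy–Schwarz inequalities to the average over nodes. Both errors in the statement have $q$-norm at most $Cq^{3/2}\sigma^2\sqrt{\tau L/B}$. Take $q=\Lambda$ and apply Markov's inequality. ∎

**Lemma 4.3.** *Let $\Phi^*=\min\Phi$. If $\Phi(x_0)-\Phi^*\le h$, then Algorithm 2 returns $x$ with $\Phi(x)-\Phi^*\le h/2$, with probability at least $1-\exp(-\Lambda/2)$.*

*Proof.* Let $x^*$ be the minimizer. In every iteration, condition on the past and apply Lemma 4.2 to the values at $x,y,x^*$ and to the gradient at $y$. All these estimates hold except with probability $4J\exp(-\Lambda)\le\exp(-\Lambda/2)$. We assume that they hold.

**Descent steps.** Let $V=\Phi_P(x)$. By Lemma 4.1, a descent step increases $V$ by at most
$$\widehat d-s\|Pe\|+\frac{3b}4+\frac{\mu s^2}2+8L\sigma^2\exp(-\Lambda/4)\le-b.$$
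Here the last two terms on the left sum to at most $b/4$, because $\mu s^2=h/(N^3\Lambda)$ and $L\sigma^2\le h/16$.

Cutting steps leave $V$ unchanged. By (4.1), there are at most $33N$ descent steps. Moreover, if $\Phi(x)-\Phi^*\le h/4$ at any time, then the monotonicity of $V$ and (4.1) prove the lemma. Suppose this never happens.

**Depth of a cut.** By convexity, $\widehat\Phi\ge\Phi$ everywhere. Also $\widehat\Phi(x^*)\le\Phi^*+h/8$. Bound the convex function $\widehat\Phi$ at $x+(x^*-x)/N$ from below by its tangent at $y$, and from above by its chord between $x$ and $x^*$. This gives
$$A:=\langle e,z-x^*\rangle\ge N\widehat d+\widehat\Phi(x)-\widehat\Phi(x^*)\ge N\widehat d+h/8.$$
In a cutting step $\widehat d>s\|Pe\|-2b$, so
$$A\ge Ns\|Pe\|+h/16.\tag{4.2}$$

It follows that $\widehat\Phi(y)-\Phi^*\le\widehat d+2h\le33A$. The function $\widehat\Phi$ is bounded below by $\Phi^*$ and has smoothness constant $L+\mu\le\mu N^3=h/\sigma^2$. Therefore
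$$\|e\|^2\le66hA/\sigma^2\le(33A/\sigma)^2.\tag{4.3}$$

**Number of cuts.** Now let $P$ and $Z$ have their final values. The ranges of the projectors decrease, so (4.2) holds for every cut with this $P$. Consider the symmetric set
$$\mathcal S=\big\{v:\ |\langle Pe,v\rangle|\le A/2\text{ for every cut }(e,A),\ \ \|(I-P)v\|\le\sigma/66\big\}.$$
By (4.3), $x^*+\mathcal S\subseteq Z$.

Let $v\sim\mathcal N(0,\nu^2I)$ be independent of the execution. By (4.2), $\langle Pe,v\rangle$ has standard deviation at most $A/\sqrt\Lambda$. The conditions on $Pv$ thus hold with probability at least $1-2J\exp(-\Lambda/8)\ge1/2$.

The condition on $(I-P)v$ is independent of them and involves at most $33N$ coordinates. Each coordinate has absolute value at most $\sigma/(66\sqrt{33N})$ with probability at least $cN^{-3/2}$.

Finally, strong convexity gives $\|x^*-x_0\|^2/(2\nu^2)\le h/(\mu\nu^2)=N\Lambda^2$. By Lemma A.2, the set $Z$ has $\mathcal N(x_0,\nu^2I)$-measure at least $\exp(-CN\Lambda^2)$.

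By Lemma A.1, each cut multiplies this measure by at most $1-\exp(-1)$. There are therefore at most $CN\Lambda^2$ cutting steps. Together with the descent steps this is fewer than $J$ when $C_1$ is large, a contradiction. ∎

We can now state the main upper bound.

**Theorem 4.4.** *Suppose that Assumptions 1–3 hold. For $K\ge1$ and $\beta\in(0,1/2]$, run SGS with*
$$N=\Big\lceil\max\Big\{\Big(\frac{8\tau}\ell\Big)^{1/3},\Big(\frac{\tau L}{\ell^2KD}\Big)^{1/4}\Big\}\Big\rceil,\qquad\Lambda=C\log\frac{3\tau\Delta}{\delta\beta}.$$
*With probability at least $1-\beta$, all nodes obtain the same point $x$ with $\|\nabla F(x)\|^2\le\delta$. The method has budget $K$, sends $O(p)$ numbers per message, and uses*
$$\widetilde O\left(D\left[\Big(\frac\tau\ell\Big)^{1/3}+\Big(\frac{\tau L}{\ell^2KD}\Big)^{1/4}\right]\frac{\ell\Delta}\delta\right)$$
*rounds.*

*Proof.* The smoothness of $r$ gives
$$\Phi^t(x)\ge F(x)+\tfrac\ell2\|x-x^t\|^2,\qquad\Phi^t(x^t)=F(x^t).$$
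Thus the initial gap of $\Phi^t$ is at most $\Delta$ as long as $F(x^t)\le F(0)$. If the calls to Halve succeed, then $x^{t+1}$ minimizes $\Phi^t$ to accuracy $\eta=\delta/(144L)$. The function $\Phi^t$ is $3L$-smooth, so
$$F(x^{t+1})\le F(x^t)-\tfrac\ell2\|x^{t+1}-x^t\|^2+\eta,$$
$$\|\nabla F(x^{t+1})\|\le\sqrt{6L\eta}+3\ell\|x^{t+1}-x^t\|.$$

If $\|\nabla F(x^{t+1})\|^2>\delta$, then $\|x^{t+1}-x^t\|>\sqrt\delta/(6\ell)$, and $F$ decreases by more than $\delta/(144\ell)$. Hence Algorithm 1 stops within its iteration limit. Lemma 4.3 and a union bound over the calls give failure probability at most $\beta$.

An inner iteration takes $O(D+B/K)=O(D\Lambda^3)$ rounds, and there are $\widetilde O(N\ell\Delta/\delta)$ inner iterations. An update of $P$ is described by the single vector $u$, so each message has $O(p)$ numbers. ∎

**Corollary 4.5** (Gradient complexity of SGS). *Suppose that $(\tau/\ell)^{1/3}\le\sqrt\kappa$. For every $K$, SGS makes $\widetilde O(nL\Delta/\delta)$ oracle calls in total. If $K\ge\kappa^{2/3}$, it uses $\widetilde O(D\tau^{1/3}\ell^{2/3}\Delta/\delta)$ rounds.*

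*Proof.* A node makes $\widetilde O(NB)=\widetilde O(N+\tau L/(\ell^2N^3))$ calls per outer iteration. This is $\widetilde O(\kappa)$, since $N^3\ge\tau/\ell$ and $N=O(\kappa)$. If $K\ge\kappa^{2/3}$, the first term in Theorem 4.4 dominates because $\tau\ge L$. ∎

**Remark 4.6** (Convex problems). Repeating Algorithm 2 minimizes $g+\frac\mu2\|\cdot\|^2$ at a linear rate. With a polynomial budget, each halving of the gap takes $\widetilde O(D(1+\tau/\mu)^{1/3})$ rounds.

## 5. Optimality of the new method

### 5.1. A lower bound for randomized methods

The instance of Section 3 cannot resist random queries, by Theorem 4.4. We protect it with a convex wall that masks hidden coordinates at distant points. The trace of this wall produces the exponent $1/3$.

Walls are used in parallel lower bounds [15, 19], which go back to [20]. The random rotation and the bounded retraction follow [17, 21].

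**Theorem 5.1.** *Let $\Lambda_1=\log(3KDL\Delta/\delta)$. On every graph satisfying Assumption 3, a randomized algorithm with budget $K$ that solves (1.1) needs at least*
$$\frac D2\Big\lfloor c\,\Lambda_1^{-3/2}\min\big\{(L/\ell)^{1/2},(\tau/\ell)^{1/3}\big\}\Big\rfloor\Big\lfloor\frac{c\,\ell\Delta}\delta\Big\rfloor$$
*rounds.*

*Proof.* Use the notation of Section 3. For large absolute constants $C_3,C_4$, set
$$R=C_3M,\qquad\omega(x)=\theta(\|x\|/R-3),\qquad\pi(x)=\frac{x}{1+\omega(x)},$$
$$\widetilde G_a(x)=\omega(x)+\Psi\big(v^a(U^{\mathsf T}x)-\omega(x)\mathbf 1\big),$$
$$\widetilde H(x)=H\big(U^{\mathsf T}\pi(x)\big)+\tfrac{C_4}2(\|x\|-R)_+^2.$$
Assign these functions to the two nodes as before, so that $F=\widetilde G_0+\widetilde G_1+\widetilde H$.

**Regularity.** The function $\omega$ is convex and vanishes when $\|x\|\le2R$. It satisfies
$$\|x\|\le R(3+\omega),\qquad\|\nabla\omega\|\le1/R,\qquad\nabla^2\omega\preceq R^{-2}I.$$
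By Lemma 3.2, $(v,\omega)\mapsto\omega+\Psi(v-\omega\mathbf 1)$ is convex and nondecreasing in $\omega$. Hence $\widetilde G_a$ is convex. The argument of $\Psi$ has a Jacobian of squared norm at most $6T\Gamma^2$. Therefore
$$\|\nabla^2\widetilde G_a\|\le C\lambda^3T^2,\qquad\operatorname{tr}\nabla^2\widetilde G_a\le C\lambda^3T^2+p/R^2.\tag{5.1}$$

We also have $\|\pi\|\le3R$, and the first and second derivatives of $\pi$ are bounded by $C$ and $C/R$. Since $\|\nabla H\|\le CR$ on the ball of radius $3R$, the gradient of $H(U^{\mathsf T}\pi(x))$ is $C$-Lipschitz and has norm at most $CR$. Thus $\widetilde H$ is $C$-smooth. The initial gap is at most $CM$.

**Stationary points.** Suppose that $\|\nabla F(x)\|\le1/3$. The convex functions $\widetilde G_a$ are minimized at the origin, so their radial derivatives are nonnegative. For large $C_4$, the radial derivative of $F$ exceeds one when $\|x\|\ge2R$. Hence $\|x\|<2R$, and near $x$ we have
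$$F=W(U^{\mathsf T}\cdot)+\tfrac{C_4}2(\|\cdot\|-R)_+^2.$$

Taking the radial derivative and using Lemma 3.2(3) gives
$$C_4(\|x\|-R)_+\le1/3+CM/R\le2/3.$$
It follows that $\|\nabla W(U^{\mathsf T}x)\|\le1$. Lemma 3.3 forces $o_M\ge2$.

**Hidden coordinates.** Draw $U$ uniformly, and run the simulated execution of Theorem 3.4 for at most $(2TM-1)D$ rounds. Put $\eta=\rho/(6R)$.

Fix the random seed and the columns visible at the level of a query $x$. Then $x$ is determined, and each hidden column $u$ is uniform on the unit sphere of a subspace of dimension at least $p-d$. Take
$$p=\lceil C\eta^{-2}\log(3KDTM)\rceil\ge2d.$$
By Lemma A.3(3) and a union bound, with probability at least $3/4$ all these pairs satisfy $|\langle u,x\rangle|\le\eta\|x\|$.

On this event, the hidden coordinates of $U^{\mathsf T}\pi(x)$ have absolute value at most $\rho/2$. The hidden entries of $v^a(U^{\mathsf T}x)-\omega(x)\mathbf 1$ are at most
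$$\|x\|/(12R)-1-\omega(x)<0.$$
As in Lemma 3.2(4), the simulated answers are the true ones. The output either has norm at least $2R$ or has $|o_M|<\rho$. In both cases $\|\nabla F\|>1/3$. Some fixed $U$ therefore makes the algorithm fail with probability at least $3/4$.

**Scaling.** Choose $M$ and $T$ from the two floors as in Theorem 3.4. Then $\lambda\le C\Lambda_1$ and $p/R^2\le C\lambda^2T^3\Lambda_1$. By (5.1), the Hessians have norm at most $C\Lambda_1^3T^2$ and trace at most $C\Lambda_1^3T^3$. For small $c$, the scaling (3.4) gives an admissible instance. ∎

Replacing Halve by Nesterov's accelerated gradient method gives a deterministic algorithm with $K=1$ and $\widetilde O(D\sqrt\kappa\,\ell\Delta/\delta)$ rounds. Combining this with Theorems 3.4, 4.4 and 5.1 gives the following characterization.

**Corollary 5.2** (Optimal round complexity). *Suppose that the floors in Theorems 3.4 and 5.1 are positive. For every finite budget, the deterministic round complexity is*
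$$\widetilde\Theta\big(D\sqrt{L\ell}\,\Delta/\delta\big).$$
*For every budget $K\ge\kappa^{2/3}$ that is polynomial in the parameters, the randomized round complexity is*
$$\widetilde\Theta\Big(D\min\big\{\sqrt{L\ell},\ \tau^{1/3}\ell^{2/3}\big\}\,\Delta/\delta\Big).$$

Up to logarithmic factors, local computation therefore saves communication exactly when the effective rank $\tau/L$ is smaller than $\sqrt\kappa$.

### 5.2. Necessity of a large budget

We finally show that randomization alone does not give the improvement. The instance is a smoothed version of Nemirovski's maximum function [20] with random offsets. Random offsets serve a similar purpose in [22].

**Proposition 5.3.** *Let $\Delta\ge7\delta/\ell$. If a randomized algorithm with budget $K$ solves (1.1) in $\mathcal R$ rounds, then $K\mathcal R\ge\lfloor c\sqrt\kappa/\log^2(2\kappa)\rfloor$, even when $\tau=L$.*

*Proof.* Let $T=2^k$ with $k\ge3$. Let $\Sigma(v)$ combine $T$ entries by $\operatorname{smax}_1$ along a complete binary tree. Then $\max v\le\Sigma(v)\le\max v+k$.

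If $\partial_j\Sigma>0$, each ancestor of leaf $j$ exceeds its child on that path by at most one, so $v_j\ge\max v-k$. Consequently, entries below $\max v-k$ can be lowered to $-\infty$ without changing the value or gradient.

Draw independent uniform unit vectors $a_j$ and independent offsets $b_j$ uniform on $[0,1]$. Set
$$v_j(x)=8kT\big(3\sqrt T\langle a_j,x\rangle+b_j\big),\qquad g(x)=\frac{\Sigma(v(x))}{8kT},\qquad r(x)=\frac12\|x\|^2.$$
Give $ng$ to one node and $r$ to every node. The Hessian recursion of Lemma 3.1 gives $\operatorname{tr}\nabla^2g\le Ck^2T^2$.

Let $x^\circ=-T^{-1/2}\sum_ja_j$. As $p\to\infty$, the $a_j$ become orthonormal in probability. Since $g(x)\ge-3\langle x^\circ,x\rangle$, with probability tending to one we have
$$F(x^\circ)\le-9/8,\qquad F(0)-\inf F\le7.$$

Say that a query *exposes* $j$ if $v_j\ge\max v-k$. Suppose the node makes $q\le T/(4k+12)$ queries. A *pattern* lists the first $m=T/2$ exposed indices and the query that first exposes each. There are at most $T^m2^{q+m}$ patterns.

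Fix a pattern, the seed and the $a_j$. Simulate the algorithm by answering each query using only the indices listed up to that query. Each query is then determined by the offsets listed before it.

For the pattern to occur, every listed index that is not the first of its query must have a value within $k$ of that first index. This confines its offset to an interval of length $1/(4T)$ determined by previously listed offsets. Hence at least $m$ indices are exposed with probability at most
$$T^m2^{q+m}(4T)^{q-m}=(8T)^q2^{-m}\le2^{-T/4}\le1/4.$$

Otherwise the execution follows one of finitely many shorter patterns. For each of them, the simulated output $x$ is independent of some unlisted $a_j$. By a union bound, $|\langle a_j,x\rangle|\le\|x\|/(6\sqrt T)$ holds for all these patterns with probability tending to one. Then $F(x)\ge-1/8$, and strong convexity gives $\|\nabla F(x)\|^2\ge2$.

Rescale to $(\delta/\ell)F(\ell x/\sqrt\delta)$ and take the largest $k$ with $Ck^24^k\le\kappa$. If no such $k\ge3$ exists, the claim is trivial for small $c$. ∎

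On a fixed network with $\tau=L$, a guarantee of $\widetilde O(\kappa^{1/3}\ell\Delta/\delta)$ rounds for all $\delta$ thus requires $K=\widetilde\Omega(\kappa^{1/6})$.

## 6. Conclusions

We determined the round complexity of decentralized optimization with a large local budget, for convex losses of bounded Hessian trace plus smooth nonconvex terms. Deterministic local updates cannot beat the square-root rate. Randomized local updates attain a cube-root rate, and the better of the two rates is optimal on every connected graph.

The exact dependence on intermediate budgets remains open. For a fixed network, $\tau=L$ and a sufficiently large constant $\ell\Delta/\delta$, our bounds place the number of rounds between $\kappa^{1/3}+\kappa^{1/2}/K$ and $\kappa^{1/3}+\kappa^{1/2}/K^{1/4}$, up to logarithmic factors. The lower bounds concern high dimensions. Our model does not charge for the center-of-gravity computation, and SGS has not been tested numerically.

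## Appendix A. Analytical tools

**Lemma A.1** (Grünbaum's inequality for log-concave densities [23]). *Under a log-concave probability density on $\mathbb R^p$, every closed halfspace containing the mean has probability at least $\exp(-1)$.*

**Lemma A.2** (Gaussian shift). *Let $\gamma=\mathcal N(0,\nu^2I)$ and let $\mathcal S=-\mathcal S$ be measurable. Then*
$$\gamma(a+\mathcal S)\ge\exp\big(-\|a\|^2/(2\nu^2)\big)\,\gamma(\mathcal S).$$

*Proof.* By symmetry, the left side equals $\exp(-\|a\|^2/(2\nu^2))\int_{\mathcal S}\cosh(\langle a,v\rangle/\nu^2)\,d\gamma(v)$. ∎

**Lemma A.3** (Concentration; see [24]). *Let $q\ge2$.*

1. *If $\phi$ is $a$-Lipschitz, then $\|\phi(\xi)-\mathbb E\phi(\xi)\|_q\le Ca\sqrt q$.*
2. *If $X_1,\dots,X_B$ are independent, identically distributed, centered Euclidean random vectors, then $\|B^{-1}\sum_jX_j\|_q\le C\sqrt{q/B}\,\|X_1\|_q$.*
3. *If $u$ is uniform on the unit sphere of an $m$-dimensional subspace and $x$ is fixed, then $\Pr(|\langle u,x\rangle|>\eta\|x\|)\le2\exp(-m\eta^2/2)$.*

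Item 2 follows from symmetrization and the Kahane–Khintchine inequality.
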